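# A Water-Filling Law for Interference Constrained Beam Alignment with Known Per-Link Variation Budgets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Interference constrained beam alignment involves several links, each with its own complexity and rate of change. The kernelized bandit bounds of Deng et al. merge these into the largest information gain and the largest variation budget. We determine how far they can be separated. Let link $j$ have information gain at most $\gamma_j$, a known budget $B_j\ge1$, and its own noisy feedback. For a finite codebook and a constant Slater margin, regret and violation $\tilde O(\Lambda^{2/3}T^{2/3})$ are achievable, where $\Lambda=\sum_j\sqrt{\gamma_jb_j}$. If variation is measured in the RKHS norm, then $b_j=B_j$. If it is measured in the supremum norm, the $b_j$ redistribute the total budget by water-filling, with link $j$ capped at $\sqrt{\gamma_j}B_j$. We prove that both rates are optimal up to logarithms, in the worst case over codebooks and kernels, when $\gamma_j\gtrsim\log^3T$ and $T\ge(\sum_j\gamma_j)^4\sum_jB_j$. Thus, in the supremum norm, the drift of a simple link can cost as much as the drift of a complex one.

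## I. Introduction

A millimeter wave base station must keep its beam on a served user while protecting other users from interference. These links can be very different. The served user may walk through a rich multipath environment, while a protected user drives past in line of sight.

Deng, Zhou, Ghosh, Gupta and Shroff [1] model this task as a constrained non-stationary kernelized bandit. Their reward and constraint have information gains $\gamma,\tilde\gamma$ and variation budgets $B_f,B_g$. With known budgets, their regret and violation are of order $\hat\gamma^{7/8}B_\Delta^{1/4}T^{3/4}$, where $\hat\gamma=\max\{\gamma,\tilde\gamma\}$ and $B_\Delta=\max\{B_f,B_g\}$. Later results without constraints [8], [9] suggest the improvement $(\hat\gamma B_\Delta)^{1/3}T^{2/3}$. This would still multiply the complexity of one link by the drift of another.

Three obstacles make it hard to decide whether that product is necessary. **(I) Different time scales.** A slow link should be remembered while a fast one is relearned many times. **(II) Steered sampling.** The fast link determines which beams are worth playing, so samples of the slow link can be correlated with its drift. **(III) Soft constraints.** No beam is ever forbidden. A lower bound must cover learners that gather information on interfering beams.

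This leads to our question: *when does the drift of one link have to be paid for at the complexity of another?*

Our contributions are the following.

**1) Lower Bound:** We construct instances in which drift is transferred between links. Under supremum-norm budgets, link $j$ can become as hard as if its own budget were up to $\sqrt{\gamma_j}$ times larger, provided the other links supply the difference. The result holds for long horizons, information gains of order at least $\log^3T$, and kernels that we construct (Theorem 1).

**2) Matching Algorithm:** With known budgets and a Slater margin, giving each link its own restart period matches the lower bound up to logarithmic and margin-dependent factors (Theorem 2, Corollary 3). In the model of [1], which uses RKHS-norm budgets, the optimal rate is $(\gamma B_f+\tilde\gamma B_g)^{1/3}T^{2/3}$. In the supremum norm, the merged rate $(\hat\gamma B_\Delta)^{1/3}T^{2/3}$ is unavoidable whenever the two budgets are within a factor $\sqrt{\hat\gamma}$ of each other.

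## II. Related Work

### A. Beam Alignment

Bandit methods that exploit correlation between beams appear in [2], [3]. The closest work is [1], which extends the constrained kernelized bandit of [4] to drifting channels. Guo, Zhu and Liu [5] give a sliding-window method for a related constrained model. Si Salem [6] reports a $T^{2/3}$ bound for unstructured arms in terms of the variation of the losses. Theorem 1 shows that the variation of the constraint must enter as well. To our knowledge, no earlier result gives the joint dependence on separate kernels and separate budgets.

### B. Non-stationary Bandits

The exponent $2/3$ goes back to Besbes, Gur and Zeevi [7]. For one function on a finite set, Hong, Li and Tewari [8] obtain $\tilde O((\gamma B)^{1/3}T^{2/3})$ under a supremum-norm budget. Kernel-specific bounds are in [9], [10]. For one function, the two norms have the same worst-case rate in terms of $\gamma$. We show that this fails once there is a constraint. Hu et al. [11] analyze drifting linear bandits by reducing drift to misspecification.

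We borrow several tools:

- Nearly orthogonal features come from lower bounds for misspecified models [12], [13].
- Comparison with an environment that has no good arm comes from [14].
- Separate samples for each accuracy level come from [15], [16].
- Randomized sampling that averages out drift follows [8], [9], which build on [17] and related designs.
- Keeping a least-squares covariance bounded below is a device from adaptive control [18].

## III. Problem Statement

Let $X$ be a finite codebook. Link $0$ leads to the served user, and links $1,\dots,J$ lead to protected users, where $J\ge1$. In slot $t$, the function $u_{t,0}$ is the received signal strength. For $j\ge1$, $u_{t,j}$ is the interference at user $j$ minus its threshold. As in [1], the reward and constraint are
$$f_t(x)=u_{t,0}(x),\qquad g_t(x)=\max_{1\le j\le J}u_{t,j}(x).$$
All functions are fixed before play begins. After choosing $x_t$, the learner observes each $u_{t,j}(x_t)$ with independent $\mathcal N(0,1)$ noise.

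The case $J=1$ is the bandit model of [1], with constants normalized. The case $J>1$ extends it to individual reports.

Let $\mathrm{OPT}_t=\max\{\mathbb E_\pi f_t:\mathbb E_\pi g_t\le0\}$, where $\pi$ ranges over distributions on $X$. We use the regret and violation of [1]:
$$R(T)=\sum_{t=1}^T\big(\mathrm{OPT}_t-f_t(x_t)\big),\qquad V(T)=\Big[\sum_{t=1}^Tg_t(x_t)\Big]_+ .$$
Throughout, $T\ge4$ and $\ell=\log_2T$.

## IV. Multi-Link Non-stationary Kernelized Bandit Model

### A. Preliminaries

**Regularity:** Link $j$ has a known kernel $k_j$, whose reproducing kernel Hilbert space (RKHS) has norm $\|\cdot\|_{k_j}$. The number $\gamma_j\ge1$ bounds its information gain: $\frac12\ln\det(I+K)\le\gamma_j$ for the Gram matrix $K$ of any $T$ beams, with repetitions allowed.

**Assumption 1 (Boundedness).** $k_j(x,x)\le1$ and $\|u_{t,j}\|_{k_j}\le1$.

**Assumption 2 (Slater Condition).** For a known $\tau\in(0,1]$, every slot has a policy with $\mathbb E_\pi g_t\le-\tau$. We put $\rho=4/\tau$.

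**Assumption 3 (Varying Budget).** For each $j$, $\sum_{t<T}\|u_{t+1,j}-u_{t,j}\|\le B_j$. The norm is $\|\cdot\|_{k_j}$ in the *RKHS case* and $\|\cdot\|_\infty$ in the *supremum case*.

The RKHS case is the one in [1]. The supremum case, used in [8], [9], allows more environments because $\|\cdot\|_\infty\le\|\cdot\|_{k_j}$.

**Effective Budgets:** Put $\Gamma=\sum_j\gamma_j$ and $B_\Sigma=\sum_jB_j$. Define
$$\Lambda=\sum_{j=0}^J\sqrt{\gamma_jb_j},\qquad b_j=\begin{cases}B_j&\text{in the RKHS case,}\\ \min\{\nu\gamma_j,\sqrt{\gamma_j}B_j\}&\text{in the supremum case.}\end{cases}\tag{1}$$
The water level $\nu$ is the least number for which $\sum_jb_j=B_\Sigma$. By the KKT conditions, in the supremum case
$$\Lambda=\max\Big\{\sum_j\sqrt{\gamma_jb_j}:\ \sum_jb_j\le B_\Sigma,\ \ 0\le b_j\le\sqrt{\gamma_j}B_j\Big\}.\tag{2}$$

### B. Algorithm

First, we replace the dual variable by an exact penalty,
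$$\Phi_t(\pi)=\mathbb E_\pi f_t-\rho[\mathbb E_\pi g_t]_+ .$$
Let $\Pi$ be the set of policies supported on at most two beams, with weights that are multiples of $1/T$.

A *probe* is a pair $q=(\pi,x)$ with $\pi\in\Pi$ and $\pi(x)>0$. Its feature on link $j$ is $z(q)=\pi(x)k_j(x,\cdot)$, and its value is
$$u_{t,j}(q)=\pi(x)u_{t,j}(x)=\langle z(q),u_{t,j}\rangle.$$
To *play* $q$, draw $x_t\sim\pi$. Record the report of link $j$ if $x_t=x$, and zero otherwise. The probe values determine the penalized objective:
$$\Phi_t(\pi)=\sum_xu_{t,0}(\pi,x)-\rho\Big[\sum_x\max_{j\ge1}u_{t,j}(\pi,x)\Big]_+ .\tag{3}$$

Second, we select probes for one link at accuracy $\epsilon\le1/2$. Its RKHS is finite-dimensional, so we use matrix notation.

**Selection rule.** Start from $P_0=I$. While some candidate probe has $z^\top P_{s-1}z>4\epsilon^2$, append the first such probe to a list as $z_s$, and set
$$\bar P_s=(P_{s-1}^{-1}+z_sz_s^\top)^{-1}.$$
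Obtain $P_s$ from $\bar P_s$ by raising every eigenvalue below $\epsilon^2$ to $\epsilon^2$.

This rule uses no observations. Given a list of length $n$, the weights of a candidate with feature $z$ are defined backwards by
$$w_n=z,\qquad\alpha_s=z_s^\top\bar P_sw_s,\qquad w_{s-1}=w_s-\alpha_sz_s.\tag{4}$$

Third, link $j$ cuts time into *windows* of length $W_j$, a power of two. A *block* has length $W=\min_jW_j$. There are two kinds of link.

- A *pooled* link has $W_j>W$. It keeps one list per accuracy level throughout its window and plays each probe when it is appended. Its estimate is $\sum_s\alpha_sy_s$, where $y_s$ is the record of the $s$-th probe.
- A *fresh* link has $W_j=W$. It first computes a new list, cut off at length $T$. It then spends $n$ slots, each on a probe with an independent uniform index $\sigma_t\in[n]$. Its estimate is $\sum_t\alpha_{\sigma_t}y_t$. A list that was cut off never yields an estimate that is used.

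**Algorithm 1: Elimination with Per-Link Restarts**

Let $\beta=C_0\ln(|X|(J+1)T/\delta)$ for a large absolute constant $C_0$. In each block, do the following until the block ends.

1. Erase the lists of every link whose window starts now. Set $\Pi_1=\Pi$.
2. For $r=1,\dots,\lceil\ell\rceil$, with $\epsilon_r=2^{-r}$:
   - For $j=0,\dots,J$, run the estimator of link $j$ at accuracy $\epsilon_r$, with the probes of $\Pi_r$ as candidates. Call this *stage* $(r,j)$.
   - Insert the estimates in (3) to obtain $\hat\Phi$.
   - Set $\Pi_{r+1}=\{\pi\in\Pi_r:\hat\Phi(\pi)\ge\max_{\Pi_r}\hat\Phi-6\rho\beta\epsilon_r\}$.
3. Play any surviving policy in the remaining slots.

## V. Performance Analysis

Our main result limits every learner, including those that know the budgets.

**Theorem 1.** There are absolute constants $C,c>0$ with the following property. Suppose that $\gamma_j\ge C\ell^3$ and $B_j\ge1$ for all $j$, and that $T\ge\Gamma^4B_\Sigma$. In either case of Assumption 3, there are a codebook of at most $2\Gamma^2$ beams and kernels with information gains at most $\gamma_j$ such that every learner has
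$$\mathbb E[R(T)+V(T)]\ge c\,\ell^{-6}\Lambda^{2/3}T^{2/3}$$
in some environment satisfying Assumptions 1–3 with $\tau=1/8$.

The upper bound holds for all kernels and horizons. Put $\kappa_j=\sqrt{\gamma_j}$ for pooled links in the supremum case, and $\kappa_j=1$ otherwise.

**Theorem 2.** Under Assumptions 1–3, with probability at least $1-\delta$, Algorithm 1 satisfies $R(T)\le\rho U$ and $V(T)\le U$, where
$$U=O\Big(\ell\beta\sqrt{T\textstyle\sum_j\gamma_j\lceil T/W_j\rceil}+\ell\sum_j\kappa_jW_jB_j\Big).$$

**Corollary 3.** If the budgets $B_j\ge1$ are known, the periods can be chosen so that $U=O(\ell\beta\Lambda^{2/3}T^{2/3})$.

The proofs are in Section VII. With $\delta=1/T$, they show that under the conditions of Theorem 1 the minimax value of $\mathbb E[R+V]$ is $\tilde\Theta(\Lambda^{2/3}T^{2/3})$. Here the worst case is over kernels and over codebooks of size polynomial in $T$.

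**Remark 1.** For $J=1$, in the notation of [1],
$$\Lambda^2\asymp\begin{cases}\gamma B_f+\tilde\gamma B_g&\text{(RKHS),}\\ \gamma\min\{B_\Delta,\sqrt\gamma B_f\}+\tilde\gamma\min\{B_\Delta,\sqrt{\tilde\gamma}B_g\}&\text{(supremum).}\end{cases}$$
For the second line, every feasible point of (2) has $b_j\le\min\{B_\Sigma,\sqrt{\gamma_j}B_j\}$, and half of these two values is feasible.

**Remark 2.** For $J=1$ and unknown RKHS budgets of at least one, take $W_j\asymp\gamma_j^{1/3}T^{2/3}$. Theorem 2 gives $U=\tilde O((\gamma^{1/3}B_f+\tilde\gamma^{1/3}B_g)T^{2/3})$. This improves the order $\hat\gamma^{7/8}B_\Delta T^{3/4}$ of [1, Theorem 1]. We do not claim that it is optimal.

## VI. Examples

We evaluate the optimal rate in three situations, under the conditions of Theorem 1 and up to logarithms. A *simple* link has information gain $\Theta(\ell^3)$. The served link always has information gain $\gamma$ and budget $B$. Each entry is the optimal rate divided by the single-link rate $(\gamma B)^{1/3}T^{2/3}$.

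| Protected users | RKHS case | Supremum case |
|---|---|---|
| One simple user with budget $mB$, $1\le m\le\gamma$ | $1$ | $\min\{m,\sqrt\gamma\}^{1/3}$ |
| $J\le\sqrt\gamma$ simple users, each with budget $B$ | $1$ | $J^{1/3}$ |
| $J$ users with the same $\gamma$ and $B$ as the served link | $J^{2/3}$ | $J^{2/3}$ |

In the second row, no link drifts faster than any other. In the RKHS case the protected users cost only logarithmic factors. In the supremum case they cost as much as adding their budgets to that of the served link.

## VII. Proofs of Theorems

The usual lower bound hides a good beam of height $\Delta$ in each time segment and spends variation of order $\Delta$ to move it. We instead install the good beams of many segments at once, in different sectors, and let the other links determine which sector is usable.

Two difficulties follow. In a low-dimensional space, each hidden beam leaks into the values of other beams. We cancel this leakage on a dyadic hierarchy of sectors, reusing the same features at each level. Also, the budgets do not allow a large penalty to be moved at every segment. We therefore impose a toll proportional to the XOR distance from the usable sector. It moves cheaply, and it pays for the information that leaks at each distance.

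### A. Proof of the Lower Bound

Fix a set $\mathcal A$ of $a$ links, integers $n\ge4$ and $L\ge0$, and $\Delta>0$ with
$$(L+1)^32^L\Delta\le1/120.\tag{5}$$

**Beams.** A beam is a tuple $x=(p,o,i,s)$. It has a sector $p\in\{0,\dots,2^L-1\}$, an owner $o\in\mathcal A$, an index $i\in[n]$, and a power level $s\in\{-1,1\}$.

Put $\mu=n^{-1/2}$ and $d=\lceil5n\ln(2^Ln)\rceil$. Choose unit vectors $v(p,i)\in\mathbb R^d$ whose pairwise inner products are at most $\mu$ in absolute value. They exist by a union bound, since a pair of normalized random sign vectors fails with probability at most $2e^{-d/(2n)}$.

**Time.** Cut the horizon into $S$ *segments* of length $N=\lfloor an/(64\Delta^2)\rfloor$. Group them into $S'=\lceil S/2^L\rceil$ *periods* of $2^L$ segments. The last segment and the last period may be incomplete.

The position $p^*\in\{0,\dots,2^L-1\}$ of the current segment in its period is the *active sector*. Each segment has an independent uniform *target* in $\mathcal A\times[n]$. We write $(o_{p'},i_{p'})$ for the target of segment $p'$ of the current period. Segments beyond the horizon have no target.

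In each period one link is *on duty*. The duty schedule is chosen later and does not depend on the targets.

**Functions.** Let $D_l$ be the set of $2^l$ sectors that agree with $p^*$ outside the lowest $l$ bits. Let $p^{(l)}$ be the element of $D_l$ congruent to $p$ modulo $2^l$. Define
$$\psi_{j,l}(p,i)=\sum_{p'\in D_l:\ o_{p'}=j}\big\langle v(p'\bmod2^l,i_{p'}),\,v(p\bmod2^l,i)\big\rangle,$$
$$E_{j,l}(p,i)=\psi_{j,l}(p^{(l)},i)-\psi_{j,l+1}(p^{(l)},i),\qquad\Psi_j=\psi_{j,L}+\sum_{l<L}E_{j,l}.$$
The toll is $\chi(p)=2(L+1)^2\Delta\,(p\oplus p^*)$, where the bitwise XOR is read as an integer. Set
$$F_j(x)=\Delta\mathbf 1\{o=j\}\big(\Psi_j(p,i)-1\big)-\mathbf 1\{j\text{ is on duty}\}\chi(p),$$
$$u_{t,0}=s/4+F_0,\qquad u_{t,j}=s/4-F_j\quad(j\ge1).$$
We call the two terms of $F_j$ its *target part* and its *toll part*.

The *height* of a beam is the least $h$ with $p\in D_h$. The first lemma shows that a beam of height $h$ is affected by at most $2^h$ targets.

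**Lemma 4.** (a) The target of $p'$ contributes to $E_{j,l}$ only if $o_{p'}=j$ and $p'\in D_{l+1}$. Its contribution is at most $2\mu$ in absolute value.

(b) At height $h$,
$$\Psi_j(p,i)=\mathbf 1\{(o_p,i_p)=(j,i)\}+\sum_{p'\in D_h:\ o_{p'}=j}\xi_{p'},\qquad|\xi_{p'}|\le(2h+1)\mu,$$
and $\xi_{p'}$ depends on no target other than that of $p'$.

**Proof:** The sectors in $D_l$ are distinct modulo $2^l$. So for $p\in D_l$, the term of $p'$ in $\psi_{j,l}(p,i)$ equals $1$ if $(p',i_{p'})=(p,i)$, and is at most $\mu$ in absolute value otherwise. Since $p^{(l)}\in D_l\subset D_{l+1}$, the unit terms cancel in $E_{j,l}$. This proves (a).

For $l\ge h$ we have $p^{(l)}=p$, so the sum telescopes to $\Psi_j=\psi_{j,h}+\sum_{l<h}E_{j,l}$. Part (b) follows. ∎

Next we check the assumptions. Let $K_j$ be the total number of targets owned by link $j$.

**Lemma 5.** Suppose $2^Ln\le T$. There are kernels, independent of the targets and with information gains at most $C_1n\ell^3$, for which Assumptions 1 and 2 hold with $\tau=1/8$. Here $C_1$ is an absolute constant. Moreover:

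(a) If $L=0$, link $j$ has RKHS variation at most $5\Delta K_j$.

(b) For $j\in\mathcal A$, the target part has supremum variation at most $2\Delta S'+8(L+1)\mu\Delta K_j$. For other links it is zero.

(c) Each period of duty adds supremum variation at most $\theta:=4(L+1)^32^L\Delta\le1/30$.

**Proof:** Let $k_j$ be the linear kernel of the following features. The first feature is $s/\sqrt2$. The remaining $3L+3$ groups are each scaled by $(6L+6)^{-1/2}$:

- the constant $1$, the $L$ bits of $p$, and $\mathbf 1\{o=j\}$;
- $\mathbf 1\{o=j\}\,v(p\bmod2^l,i)$ for $0\le l\le L$;
- $\mathbf 1\{o=j\}\,v(2^l+(p\bmod2^l),i)$ for $0\le l<L$.

Then $k_j(x,x)\le1$. The rank is $O(n\ell^2)$, and the information gain is at most the rank times $\frac12\ln(1+T)$.

The number $p^{(l)}\bmod2^{l+1}$ equals either $p\bmod2^l$ or $2^l+(p\bmod2^l)$, according to bit $l$ of $p^*$. Hence each of the $2L+1$ terms $\psi$ in $\mathbf 1\{o=j\}\Psi_j$ is linear in one unscaled group, with a coefficient of norm at most $2^L$. The function $p\oplus p^*$ is affine in the bits of $p$, with absolute coefficients summing to at most $2^{L+1}$. By (5),
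$$\|F_j\|_{k_j}\le\sqrt{6L+6}\cdot6(L+1)^22^L\Delta\le1/8 .$$
Thus $\|u_{t,j}\|_{k_j}\le\sqrt2/4+1/8<1$, and every beam with $s=-1$ has $g_t\le-1/8$.

For (a) and (b), note that the variation of a piecewise constant sequence is at most twice the sum of the norms of its pieces.

If $L=0$, the toll vanishes. The varying part of $F_j$ has RKHS norm at most $\sqrt6\Delta$ in $K_j$ segments and is zero in the others. This gives (a).

For (b), $\psi_{j,L}$ is constant in time during a period. Its supremum norm is at most $1+\mu K$ if $j$ owns $K$ targets of that period. Its variation is therefore at most $2S'+2\mu K_j$. The function $E_{j,l}$ is constant on aligned runs of $2^l$ segments, and each target affects at most two runs. By Lemma 4(a), its variation is at most $8\mu K_j$.

For (c), bit $l$ of $p^*$ flips fewer than $2^{L-l}$ times in a period. Each flip changes $p\oplus p^*$ by $2^l$. Turning the toll on and off contributes at most $2\cdot2^L$ more. The total is at most $2(L+1)^2\Delta(L+2)2^L\le\theta$. ∎

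Call a slot a *hit* if the chosen beam lies in the active sector and its pair $(o,i)$ is the current target. Let $h_t$ be the height of $x_t$, and put $\zeta(h)=(h+1)^22^h$. The next two lemmas show that $\zeta$ controls both the cost of a beam and the information it gives.

**Lemma 6.** On every trajectory,
$$R(T)+V(T)\ge\frac\Delta2\big(T-\#\text{hits}\big)+\frac\Delta8\sum_t\big(\zeta(h_t)-1\big).$$

**Proof:** At the current target in the active sector, all $F_j$ vanish. Choosing $s$ uniformly there is feasible and earns zero, so $\mathrm{OPT}_t\ge0$. Hence $R+V\ge\sum_t(g_t-f_t)(x_t)$, where
$$g_t-f_t=-F_0-\min_{j\ge1}F_j .$$

At height $0$ the toll vanishes and $\Psi_o=\psi_{o,0}\le1$, so $g_t-f_t=\Delta(1-\psi_{o,0})$. This is zero on a hit and at least $\Delta(1-\mu)\ge\Delta/2$ otherwise.

At height $h\ge1$ we have $p\oplus p^*\ge2^{h-1}$, so $\chi\ge\Delta\zeta(h)$. By Lemma 4(b) and $\mu\le1/2$,
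$$\Psi_o-1\le(h+1)2^h\le\zeta(h)/2 .$$
Choose $j'\ge1$ so that one of the links $0,j'$ is on duty. At most one of them owns the beam. Therefore
$$g_t-f_t\ge-F_0-F_{j'}\ge\Delta\zeta(h)/2 .$$
Since $\zeta(h)\ge8$, this exceeds $\Delta/2+\Delta(\zeta(h)-1)/8$. ∎

**Lemma 7.** For every learner, averaging over the targets,
$$\mathbb E[\#\text{hits}]\le\frac T2+\frac14\,\mathbb E\sum_t\zeta(h_t).$$

**Proof:** Fix a segment $e$. Condition on all other targets and on the learner's random seed. Let $\mathbb P_\omega$ be the law of the observations when the target of $e$ is $\omega$. Let $\mathbb P_\emptyset$ be the law when that target is deleted from all the sums.

Let $\iota_e(t,x)$ be the squared Euclidean distance between the two vectors of mean reports at $(t,x)$, averaged over the $an$ values of $\omega$. By Lemma 4(b), it does not depend on the other targets.

If $x$ has height $h$, then $\iota_e(t,x)=0$ unless $e$ is one of the segments $D_h$ of the current period. Only the report of the owner of $x$ can change, and it changes only if $\omega$ has that owner. Lemma 4(b) and the triangle inequality in $\mathbb R^n$ give
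$$\iota_e(t,x)\le\frac{\Delta^2}{an}\big(1+\sqrt n(2h+1)\mu\big)^2=\frac{4(h+1)^2\Delta^2}{an}.$$
Put $Q_e=\sum_t\iota_e(t,x_t)$. Since $N\le an/(64\Delta^2)$,
$$4N\sum_eQ_e\le\frac14\sum_t\zeta(h_t).\tag{6}$$

Now abort the interaction just before the first observation that would take the running sum of $\iota_e$ above $1/4$. Mark the laws of this experiment by primes. The chain rule for relative entropy gives
$$\frac1{an}\sum_\omega\mathrm{KL}(\mathbb P'_\emptyset\,\|\,\mathbb P'_\omega)\le\frac18 .$$
By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/4$.

Let $Y_\omega$ be zero if the run is aborted. Otherwise let it be the fraction of slots of $e$ in which $(o,i)=\omega$. Since $\sum_\omega Y_\omega\le1$,
$$\frac1{an}\sum_\omega\mathbb E'_\omega Y_\omega\le\frac1{an}+\frac14\le\frac12 .$$
In the original experiment, the fraction of hits in $e$ is at most $Y_\omega+\mathbf 1\{Q_e>1/4\}\le Y_\omega+4Q_e$. Take expectations, multiply by the length of $e$, sum over $e$, and apply (6). ∎

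The terms in $\zeta$ cancel between Lemmas 6 and 7, which leaves
$$\mathbb E[R(T)+V(T)]\ge\Delta T/8.\tag{7}$$

**Proof of Theorem 1:** It remains to choose parameters that respect the budgets.

*Step 1: Links.* Replace each $b_j$ by $\max\{b_j,B_j\}$. Then $1\le b_j/B_j\le\sqrt{\gamma_j}$ and $\sum_jb_j\le2B_\Sigma$.

Group the links by the dyadic ranges of $\gamma_j$, $B_j$ and $b_j/B_j$. There are at most $(\ell+1)^3$ groups. Let $\mathcal A$ be the group with the largest sum of $\sqrt{\gamma_jb_j}$, and let $\gamma,B,m$ be the minima of the three quantities on it. Then
$$a\sqrt{\gamma mB}=\Omega(\Lambda/\ell^3),\qquad m\le\sqrt{2\gamma},\qquad amB\le2B_\Sigma.\tag{8}$$

*Step 2: Parameters.* Take $n=\lfloor\gamma/(C_1\ell^3)\rfloor$, with $C_1\ge1$. In the RKHS case, where $m=1$, take $L=0$. In the supremum case take $L=\lceil\log_2(am)\rceil$. Put
$$\eta=c_0/\ell^3,\qquad\Delta=\eta\,(a^2nmB/T)^{1/3}.$$
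We choose $c_0$ small in terms of $C_1$, and then $C$ large.

With these choices, $n\ge4$, $2^L\le\Gamma$, $L+1\le\ell$ and $|X|\le2\Gamma^2$. From (8) and $T\ge\Gamma^4B_\Sigma$ we get $\Delta\le2\eta/\Gamma$, which implies (5). Also $N\ge an/(128\Delta^2)$, so
$$\Delta S\le\Delta+128\eta^3amB\le\eta\,amB.\tag{9}$$

*Step 3: Target parts.* For $j\in\mathcal A$, the count $K_j$ is binomial with mean $S/a$. Chernoff's bound gives $\Pr(K_j\ge r)\le2^{-r}$ for $r\ge6S/a$. So, outside an event of probability $T^{-3}$, all these counts are at most $6S/a+4\ell$. Call such target sequences *good*. For them, (9) gives $\Delta K_j\le7\eta mB$.

In the RKHS case, Lemma 5(a) bounds the variation of each $j\in\mathcal A$ by $35\eta B\le B_j$. The other links are constant.

In the supremum case, $\Delta S'\le\Delta+\Delta S/2^L\le2\eta B$, and $\mu m\le\sqrt{2\gamma/n}=O(\ell^{3/2})$. By Lemma 5(b), the target part of each $j\in\mathcal A$ has variation $O(\ell^{5/2}\eta B)\le B_j/2$.

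*Step 4: Duty schedule.* This step is needed only in the supremum case. Half of the budget of link $j$ pays for $\lfloor B_j/(2\theta)\rfloor\ge B_j/(4\theta)$ periods of duty, because $B_j\ge1$. By (8) and (9),
$$S'\theta\le4\ell^3(2^L\Delta+\Delta S)\le16c_0B_\Sigma\le B_\Sigma/4 .$$
So the links can cover all $S'$ periods between them. Every good sequence now satisfies Assumption 3.

*Step 5: Conclusion.* We always have $R+V\le3T$. By (7), some good sequence has
$$\mathbb E[R+V]\ge\Delta T/8-3T^{-2}\ge\Delta T/16 .$$
Finally, (8) and $n=\Omega(\gamma/\ell^3)$ give $\Delta T=\Omega(\ell^{-6}\Lambda^{2/3}T^{2/3})$. ∎

### B. Proof of the Upper Bounds

We first reduce regret and violation to one quantity, the gap $G_t(\pi)=\mathrm{OPT}_t-\Phi_t(\pi)$.

**Lemma 8.** Every policy satisfies $\mathrm{OPT}_t-\mathbb E_\pi f_t\le G_t(\pi)$ and $[\mathbb E_\pi g_t]_+\le2G_t(\pi)/\rho$. Moreover, $\min_\Pi G_t\le2/T$.

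**Proof:** The first claim is immediate. For the second, let $y=[\mathbb E_\pi g_t]_+$. Mixing $\pi$ with weight $y/(y+\tau)$ on the Slater policy makes it feasible and loses at most $2y/\tau$ in reward. Thus $\mathbb E_\pi f_t\le\mathrm{OPT}_t+\rho y/2$.

For the third, some optimal vertex of the linear program uses at most two beams. Rounding its weights toward the beam with smaller $g_t$ keeps it feasible and loses at most $2/T$. ∎

The next lemma shows that the eigenvalue floor keeps every $w_s$ bounded while the list stays short.

**Lemma 9.** Let the selection rule produce a list of length $n\le T$ for link $j$. Then $n\le2\gamma_j/\epsilon^2$. If $z^\top P_nz\le4\epsilon^2$, the weights (4) satisfy
$$\|w_0\|^2+\sum_s\alpha_s^2\le4\epsilon^2,\qquad\max_s\|w_s\|\le2 .$$

**Proof:** Adding $z_sz_s^\top$ raises $\ln\det P^{-1}$ by at least $\ln(1+4\epsilon^2)\ge2\epsilon^2$. Since $P_{s-1}^{-1}\preceq\epsilon^{-2}I$, interlacing shows that at most one eigenvalue of $\bar P_s^{-1}$ exceeds $\epsilon^{-2}$. That eigenvalue is at most $\epsilon^{-2}+1$. So the floor lowers $\ln\det P^{-1}$ by at most $\epsilon^2$. It follows that
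$$n\epsilon^2\le\ln\det P_n^{-1}\le\ln\det\Big(I+\sum_sz_sz_s^\top\Big)\le2\gamma_j .$$
The last step uses that each probe feature is a beam feature scaled by at most one.

For the weights, put $v=\bar P_sw_s$. Then $\alpha_s=z_s^\top v$ and $w_{s-1}=P_{s-1}^{-1}v$. Hence
$$w_{s-1}^\top P_{s-1}w_{s-1}+\alpha_s^2=w_s^\top\bar P_sw_s\le w_s^\top P_sw_s .$$
Summing over $s$ gives the first bound. The second follows from $\epsilon^2\|w_s\|^2\le w_s^\top P_sw_s\le4\epsilon^2$. ∎

For a given block, let $\mathrm{Var}_j$ be the variation of link $j$ over its window containing that block, in the norm of Assumption 3.

**Lemma 10.** With probability at least $1-\delta/2$, every estimate used from any stage $(r,j)$ satisfies, for every slot $t$ of its block,
$$|\hat u_j(q)-u_{t,j}(q)|\le\beta\epsilon_r+4\kappa_j\mathrm{Var}_j .$$

**Proof:** *Independence.* Order the stages lexicographically. Give each pair of a slot and a stage its own independent random seed, used if that slot is spent in that stage.

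Condition on the seeds of all stages before $(r,j)$, over the entire horizon. Blocks start at fixed times, and no stage depends on a later stage. So the candidates and starting times of stage $(r,j)$ are now fixed in every block. Its lists, weights and sampling times are then fixed too, and its records are independent.

Drop the indices $r,j$. By Hoeffding's lemma, the record $y$ of a given probe satisfies $\mathbb Ee^{\lambda y}\le e^{\lambda\mathbb Ey+\lambda^2}$, with $|\mathbb Ey|\le1$.

*Pooled links.* Let the sampling times be $t_1<\dots<t_n$, and set $t_{n+1}=t$. Since $\alpha_sz_s=w_s-w_{s-1}$, the bias has the two forms
$$-\langle w_0,u_t\rangle+\sum_s\alpha_s\langle z_s,u_{t_s}-u_t\rangle=-\langle w_0,u_{t_1}\rangle+\sum_s\langle w_s,u_{t_s}-u_{t_{s+1}}\rangle .$$
By Lemma 9, $\sum_s|\alpha_s|\le2\epsilon\sqrt n\le\sqrt{8\gamma_j}$. In the supremum case, the first form is therefore at most $2\epsilon+\sqrt{8\gamma_j}\,\mathrm{Var}_j$ in absolute value. In the RKHS case, the second form is at most $2\epsilon+4\mathrm{Var}_j$ in absolute value.

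For the noise, $\lambda=\pm1/(2\epsilon)$ gives $\mathbb Ee^{\lambda(\hat u-\mathbb E\hat u)}\le e$.

*Fresh links.* Let $\bar u$ be the average function over the $n$ slots. The estimate has mean $\langle z-w_0,\bar u\rangle$, so its bias is at most $2\epsilon+\mathrm{Var}_j$.

For $\lambda=\pm1/(2\epsilon)$, the variable $Z=\lambda\alpha_\sigma$ has $|Z|\le1$ and $\mathbb EZ^2\le1/n$. Using $e^x\le1+x+1.1x^2$ for $x\le2$, each slot satisfies
$$\mathbb Ee^{Zy}\le1+\mathbb E[Zy]+6/n .$$
Multiplying over the slots gives $\mathbb Ee^{\lambda(\hat u-\mathbb E\hat u)}\le e^6$.

For both kinds of link, $\Pr(|\hat u-\mathbb E\hat u|>2\epsilon(6+x))\le2e^{-x}$. A union bound over blocks, stages and probes completes the proof. ∎

**Proof of Theorem 2:** Work on the event of Lemma 10. Fix a slot $t$, and put $\mathcal D_t=\sum_j\kappa_j\mathrm{Var}_j$ for its block. By (3), at each completed level $r$,
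$$|\hat\Phi-\Phi_t|\le e_r:=3\rho(\beta\epsilon_r+4\mathcal D_t)\quad\text{on }\Pi_r .$$

Let $M_r=\max_{\Pi_r}\Phi_t$. If a maximizer is eliminated, the empirical maximizer survives and has value at least
$$M_r+6\rho\beta\epsilon_r-2e_r=M_r-24\rho\mathcal D_t .$$
So $M_{r+1}\ge M_r-24\rho\mathcal D_t$ in all cases. Also, every survivor has value at least $M_r-6\rho\beta\epsilon_r-2e_r$.

Together with Lemma 8, these facts show that a policy $\pi_t$ played at level $r$ has
$$G_t(\pi_t)=O\big(\rho\beta\epsilon_r+\rho\ell\mathcal D_t\big)+2/T .$$
This also holds at level $1$, since $G_t\le2+\rho$. We count step 3 of the algorithm as level $\lceil\ell\rceil+1$, where $\epsilon_r\le1/T$.

Put $\Sigma=\sum_j\gamma_j\lceil T/W_j\rceil$. By Lemma 9, the total number $n_r$ of slots at a level $r\le\lceil\ell\rceil$ is at most $\min\{T,2\Sigma/\epsilon_r^2\}$. Thus $n_r\epsilon_r\le\sqrt{2\Sigma T}$. Summing over the windows of each link gives $\sum_t\mathcal D_t\le\sum_j\kappa_jW_jB_j$. Therefore
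$$\sum_tG_t(\pi_t)=O\Big(\rho\ell\beta\sqrt{\Sigma T}+\rho\ell\sum_j\kappa_jW_jB_j\Big).$$
Lemma 8 converts this into bounds on the regret and violation of the policies $\pi_t$. By Azuma's inequality, passing to the sampled beams adds $O(\sqrt{T\beta})$ with probability at least $1-\delta/2$. ∎

**Proof of Corollary 3:** We may assume $\Lambda^2\le T$, since otherwise the bound is trivial. Put $W_*=T^{2/3}\Lambda^{-1/3}$. Let $W_j$ be the largest power of two not exceeding $W_*\sqrt{\gamma_j/b_j}$. That quantity is at least one because $\gamma_jb_j\le\Lambda^2\le T$. Then
$$\Sigma\le\Gamma+2T\Lambda/W_*,\qquad\sum_jW_jb_j\le W_*\Lambda .$$

In the RKHS case, $\sum_j\kappa_jW_jB_j=\sum_jW_jb_j$.

In the supremum case, a link with $b_j=\nu\gamma_j$ has the shortest period. So every pooled link has $\kappa_jB_j=b_j$. The fresh links contribute at most $WB_\Sigma=W\sum_jb_j\le\sum_jW_jb_j$.

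In both cases, $\sum_j\kappa_jW_jB_j\le2W_*\Lambda=2\Lambda^{2/3}T^{2/3}$. Finally, $B_j\ge1$ and (1)–(2) give $\Gamma\le\Lambda^2\le T$, so $\sqrt{\Sigma T}=O(\Lambda^{2/3}T^{2/3})$. ∎

## VIII. Conclusion

We determined, up to logarithms, how the complexities and drifts of separate links combine in constrained beam alignment. The characterization assumes known budgets, a constant Slater margin, and the parameter range of Theorem 1. Under RKHS-norm budgets, each link enters the rate through its own product $\gamma_jB_j$. Under supremum-norm budgets, drift is transferred between links according to the water-filling rule (1).

Our lower bound uses constructed kernels, so it does not give the rate for a fixed squared exponential or Matérn kernel. We also leave open short horizons, and whether the same rates can be reached without knowing the budgets.
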